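\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{theorem}{section}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\widehat{\mathbf{Y}}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\V}{\mathcal{V}}

\title{On the existence of a closed form for the maximum likelihood estimate in multi-class logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nwaigwe and Rychlik give a formula for the maximum likelihood estimate in multi-class logistic regression when the targets are positive and the data matrix is invertible. We determine all sets of sample points for which a formula exists whatever the multiplicities of the points. Formulas may use radicals, exponentials, logarithms and indefinite integrals. With four or more classes, the distinct nonzero points must be linearly independent. With three classes there is exactly one more building block, solved by a quartic. With two classes there are exactly five more, solved by cubics. For almost every data matrix with more samples than features, no formula exists for any multiplicities, even if roots of arbitrary polynomials are allowed.
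\end{abstract}

\section{Introduction}

Logistic regression is fitted by iteration, and the usual explanation is that its maximum likelihood estimate (MLE) has no closed form. Whether the MLE exists at all is well understood. For hard labels the answer is given by the separation criteria of \cite{silvapulle} and \cite{albert}; see \cite{sablica} for a recent general treatment. Nwaigwe and Rychlik \cite{NR} show that it always exists when the target matrix $\T$ is positive. Their Lemma~1 also identifies it, as $\ln(\T)\X^{-1}$, when the data matrix $\X$ is invertible. For other data they study gradient descent.

Similar formulas for saturated binary models appear in \cite{lipovetsky} and \cite{runge}. Saturation is not necessary, however: Bartlett \cite{bartlett} reduced the additive model for two binary factors to a cubic equation. In algebraic statistics the difficulty of a likelihood problem is measured by its number of complex critical points \cite{CHKS}. The models with one critical point are characterized in \cite{huh}, and the number is computed in \cite{BM} for binary models arising from a class of totally unimodular matrices. A large number of critical points does not by itself exclude a solution by radicals. Moreover, this theory does not apply to general real covariates, for which the likelihood equations are transcendental. Esterov \cite{esterov} classified the sparse polynomial systems that are solvable by radicals, but his theorem requires independent general coefficients, which likelihood equations do not have. We know of no earlier classification for logistic regression, even with two classes.

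We ask how far the formula of \cite{NR} can be extended. The problem splits over groups of sample points whose spans form a direct sum, so it is enough to list the indecomposable groups. We prove that a closed form exists for all multiplicities exactly when each group is one of the following:
\begin{enumerate}
\item a single point, with any number of classes;
\item a pair $x,-x$, with three classes;
\item with two classes, a set of points having only one linear relation, whose coefficients are, up to order and signs,
\[ (2,1),\quad (3,1),\quad (1,1,1),\quad (2,1,1)\quad\text{or}\quad (1,1,1,1). \]
\end{enumerate}
Thus, from four classes on, the formula of \cite{NR} cannot be extended at all. For a binary response with an intercept and one covariate, the doses $0,1,2$ have a closed form, while the doses $0,1,3$ and the doses $0,1,2,3$ do not.

The formulas for the listed cases are elementary, and the last is Bartlett's. Our contribution is that there are no others. When the linear relations among the points are generated by integer relations, we rule out a formula for all multiplicities outside a hypersurface. We do not decide what happens on that hypersurface. In all other cases we rule it out for every choice of multiplicities. The proofs use Harris's method for showing that a Galois group is symmetric \cite{harris,esterov}, Varchenko's count of critical points by chambers \cite{varchenko}, and the residue method of Rosenlicht and Ax \cite{rosenlicht,ax}.

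\section{Notation and setup}

A \emph{design} is a real $D\times N$ matrix $\X$ with columns $x_1,\dots,x_N$. There are $C\ge2$ classes. The target matrix $\T=(t_{in})$ has size $C\times N$, positive entries and column sums one. The column $x_n$ has multiplicity $m_n$, which may be any positive real number. The \emph{counts} $u_{in}=m_nt_{in}$ form a matrix $\U$. If $\W$ has rows $w_1,\dots,w_C$, the negative log-likelihood is
\[
L(\W)=-\sum_{n=1}^N\sum_{i=1}^C u_{in}\log y_{in},\qquad
y_{in}=\frac{e^{w_i\cdot x_n}}{\sum_j e^{w_j\cdot x_n}} .
\]
A zero column only adds a constant to $L$. Equal columns can be merged by adding their counts. When $C=2$ so can opposite columns, after the two counts of one of them are exchanged. We therefore assume that the design is \emph{reduced}: its columns are nonzero and distinct, and no two are opposite if $C=2$.

We use the following facts and terms.
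\begin{enumerate}
\item As a function of the log-odds $\ell_{in}=\log(y_{in}/y_{Cn})$, $i<C$, the loss has a positive definite Hessian and tends to infinity with $\ell$ (cf.\ \cite[Section~3]{NR}). So the fitted matrix $\Y=(\hat y_{in})$ exists, is unique, and is real analytic in $\U$. It is the only positive matrix with column sums one for which the rows of $\ell$ lie in the row space of $\X$ and
\begin{equation}\label{eq:score}
\sum_n (m_ny_{in}-u_{in})\,x_n=0\qquad(1\le i\le C).
\end{equation}
We call $m_n\hat y_{in}$ the \emph{fitted counts}.

\item The matrix $\Y$ depends on $\X$ only through its row space, so we take $\X$ to have rank $D$. With the normalization $w_C=0$, the MLE and $\Y$ are then obtained from each other by arithmetic, logarithms and exponentials.

\item Let $\rk S$ be the rank of a set $S$ of columns. The design is \emph{connected} if
\begin{equation}\label{eq:conn}
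\rk S+\rk S^c\ge D+1\quad\text{for every nonempty proper subset } S .
\end{equation}
Every design splits uniquely into connected \emph{components} whose spans form a direct sum. The matrix $\Y$ is computed on each component separately.

\item The design is \emph{rational} if $\ker\X$ is spanned by integer vectors, and \emph{irrational} otherwise. A \emph{circuit} is a minimal dependent set of columns. A connected design with $N=D+1$ is a circuit. A rational circuit has a relation $\sum a_nx_n=0$ in which the $a_n$ are nonzero integers with greatest common divisor one. We put $|a|=\sum|a_n|$ and choose the sign of $a$ so that $\sum a_n\ge0$.
\end{enumerate}

Our notion of a formula is Liouville's; see \cite{khovanskii}.

\begin{definition}[Tower]
Let $\Omega$ be a connected open subset of a complex affine space. A \emph{tower} on $\Omega$ is a chain $K_0\subset\dots\subset K_r$ of fields of meromorphic functions, where $K_0$ is the field of rational functions, $K_j=K_{j-1}(\theta_j)$, and each $\theta_j$ satisfies one of the following:
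\begin{enumerate}
\item[(a)] $\theta_j^k\in K_{j-1}$ for some $k\ge1$;
\item[(b)] $\partial\theta_j\in K_{j-1}$ for every first partial derivative $\partial$;
\item[(c)] $\theta_j\ne0$ and $\partial\theta_j/\theta_j\in K_{j-1}$ for every first partial derivative $\partial$.
\end{enumerate}
In a \emph{generalized tower}, $\theta_j$ may also be any function algebraic over $K_{j-1}$.
\end{definition}

Steps of type (b) include logarithms, and steps of type (c) include exponentials. Every $K_j$ is closed under differentiation.

\begin{definition}[Closed form]
Fix $\X$, $C$ and $m$. The MLE has a \emph{closed form} if the entries of $\Y$, as functions of $\T$, lie in a tower on a complex neighborhood of some positive target matrix. The neighborhood is taken in the affine space of matrices with column sums one.
\end{definition}

A closed form need only be valid on a small open set of targets, and it may depend on $\X$ and $m$ in any way. Two tasks follow:
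\begin{enumerate}
\item to give formulas for the designs listed in the introduction (section~\ref{sec:exist});
\item to exclude all other rational designs (sections~\ref{sec:galois}--\ref{sec:multi}) and all irrational designs (section~\ref{sec:irr}).
\end{enumerate}

\section{Existence of a closed form}\label{sec:exist}

For a circuit the likelihood equations have one unknown per class.

\begin{lemma}\label{lem:circuit}
Let $\X$ be a rational circuit, and put $R_i(\lambda)=\prod_n(u_{in}+a_n\lambda)^{a_n}$. The fitted counts are $u_{in}+a_n\lambda_i$, where $(\lambda_1,\dots,\lambda_C)$ is the only real solution of
\begin{equation}\label{eq:circuit}
R_1(\lambda_1)=\dots=R_C(\lambda_C),\qquad \lambda_1+\dots+\lambda_C=0
\end{equation}
that makes all these numbers positive.
\end{lemma}

\begin{proof}
Since $\ker\X=\RR a$, equation \eqref{eq:score} says that $m_ny_{in}=u_{in}+a_n\lambda_i$ for some $\lambda_i$. The columns of $(y_{in})$ sum to one exactly when $\sum\lambda_i=0$. The row space of $\X$ is $a^\perp$, and row $i$ of $\ell$ is orthogonal to $a$ exactly when $R_i(\lambda_i)=R_C(\lambda_C)$.
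\end{proof}

\begin{definition}[Admissible component]
A component is \emph{admissible} if it is a single column, or if $C=2$ and it is a rational circuit with $|a|\in\{3,4\}$, or if $C=3$ and it is a pair $x,-x$.
\end{definition}

These are the groups listed in the introduction.

\begin{theorem}[Existence of closed form]\label{thm:exist}
If all components are admissible, then $\Y$ is expressible by radicals in $\U$. Hence the MLE has a closed form for every $m$.
\end{theorem}

\begin{proof}
For a single column, \eqref{eq:score} gives $\hat y_{in}=t_{in}$, as in \cite[Lemma~1]{NR}.

Let $C=2$ and $|a|\in\{3,4\}$. By changing signs of columns and exchanging their counts, we may assume that all $a_n$ are positive. With $\lambda=\lambda_1=-\lambda_2$, equation \eqref{eq:circuit} becomes
\[ \prod_n(u_{1n}+a_n\lambda)^{a_n}-\prod_n(u_{2n}-a_n\lambda)^{a_n}=0 . \]
The coefficient of $\lambda^4$ is zero and that of $\lambda^3$ is positive, so this is a cubic.

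Let $C=3$ and $a=(1,1)$. Put $M=m_1+m_2$ and $\delta_i=u_{i1}-u_{i2}$. The fitted counts of class $i$ have the form $(\rho_i\pm\delta_i)/2$ with $\rho_i>0$. By \eqref{eq:circuit}, $\rho_i^2-\delta_i^2$ is independent of $i$ and $\sum\rho_i=M$. Set
\[ g=\rho_1+\rho_2,\qquad \alpha=\delta_1^2-\delta_2^2,\qquad \beta=\delta_1^2+\delta_2^2-2\delta_3^2 . \]
Then $\rho_{1},\rho_2=(g\pm\alpha/g)/2$ and $\rho_3=M-g$. The remaining equation $\rho_1^2+\rho_2^2-2\rho_3^2=\beta$ is the quartic
\[ 3g^4-8Mg^3+(4M^2+2\beta)g^2-\alpha^2=0 . \qedhere\]
\end{proof}

\section{Galois group for the MLE}\label{sec:galois}

In this section and the next two, $\X$ is rational. Its columns generate a lattice, so after a change of basis they lie in $\ZZ^D$ and generate it. Put $z_i=\exp(w_i)\in(\CC^*)^D$, coordinatewise, with $w_C=0$. Then $y_{in}=z_i^{x_n}/\sum_jz_j^{x_n}$. Conversely, the coordinates of $z_i$ are Laurent monomials in the ratios $y_{in}/y_{Cn}$. The word \emph{general} will mean ``outside a proper algebraic subset''.

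Let $I$ be the set of complex pairs $(z,\U)$ at which the $y_{in}$ are defined and satisfy \eqref{eq:score}, where $m_n=\sum_iu_{in}$. As coordinates on $I$ we may take $z$, $m$, and the vectors $(m_ny_{in}-u_{in})_n\in\ker\X$ for $i<C$. Thus $I$ is a Zariski open subset of an affine space of dimension $CN$. The MLE is a section of the projection $(z,\U)\mapsto\U$ over the positive matrices. So this projection has a finite degree $d$, and the function field of $I$ is $\CC(\U,\Y)$.

Choose a rational linear combination $\psi$ of the entries of $\Y$ that generates this field over $\CC(\U)$. Let $P$ be its minimal polynomial and $G\subseteq S_d$ the Galois group of $P$. Then $G$ is also the monodromy group of the projection \cite{harris}.

To allow arbitrary dependence on $m$, let $\kappa$ be the algebraic closure of $\CC(m)$, and let $G_0$ be the Galois group of $P$ over $\kappa(\T)$. We call $(\X,C)$ \emph{solvable} if $G_0$ is solvable. Equivalently, the fitted counts are expressible by radicals over $\kappa(\T)$.

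\begin{lemma}\label{lem:group}
\begin{enumerate}
\item If $G=S_d$ with $d\ge5$, then $(\X,C)$ is not solvable.
\item If $(\X,C)$ is not solvable, there is a nonzero polynomial $\Delta$ such that the MLE has no closed form for any positive $m$ with $\Delta(m)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The field $\CC(\U,\Y)$ is purely transcendental over $\CC(m)$, so $P$ stays irreducible over $\kappa(\T)$. Also $\kappa(\T)$ is Galois over $\CC(\U)=\CC(m,\T)$. Hence $G_0$ is a transitive normal subgroup of $G$. In the first case it contains the alternating group $A_d$.

In the second case, take $\Delta$ from Lemma~\ref{lem:bertini} (appendix). If $\Delta(m)\neq0$, the function $\psi(m,\cdot)$ is a root of an irreducible polynomial over $\CC(\T)$ with group $G_0$. By Lemma~\ref{lem:liouville} (appendix) it lies in no tower.
\end{proof}

The next lemma passes from large problems to small ones.

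\begin{lemma}\label{lem:delete}
Suppose that $(\X,C)$ is solvable.
\begin{enumerate}
\item If $\X'$ consists of some columns of $\X$, then $(\X',C)$ is solvable.
\item If $\X$ is a circuit and $C\ge3$, then $(\X,C-1)$ is solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit} (appendix), it suffices to give the unwanted counts values $\varepsilon^{\pm1}\tau$, with an arbitrary $\tau>0$ for each count, so that the other fitted counts converge to those of the smaller problem as $\varepsilon\downarrow0$.

(1) Give every deleted count the form $\varepsilon\tau$. Then $L=L'+\varepsilon L''$, where $L'$ is the loss for $\X'$ and $L''\ge0$. If $\W_\varepsilon$ minimizes $L$ and $\W'$ minimizes $L'$, then
\[ L'(\W_\varepsilon)\le L'(\W')+\varepsilon L''(\W')\longrightarrow\min L' . \]
Since $L'$ is strictly convex and coercive in the retained log-odds, these converge to their fitted values.

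(2) On the interval $J_i$ where all $u_{in}+a_n\lambda$ are positive, $R_i$ has logarithmic derivative $\sum_n a_n^2/(u_{in}+a_n\lambda)>0$ and increases from $0$ to $\infty$. Let $\lambda_i(\mu)$ be its inverse. The common value $\mu$ in \eqref{eq:circuit} is the zero of the strictly increasing function $\sum_i\lambda_i(\mu)$. It is therefore enough to make $\lambda_C(\mu)\to0$ for every $\mu>0$.

If $a$ has entries of both signs, put $u_{Cn}=\varepsilon\tau_n$. Then $J_C$ shrinks to $0$. If all $a_n$ are positive, put $u_{C1}=\varepsilon\tau_1$ and $u_{Cn}=\tau_n/\varepsilon$ for $n\ge2$. Then $\lambda_C(\mu)>-\varepsilon\tau_1/a_1$, while $R_C(\lambda)\to\infty$ for every fixed $\lambda>0$. In both cases $\lambda_C(\mu)\to0$.
\end{proof}

\section{Galois group when $C=2$}\label{sec:binary}

Write $z=z_1=\exp(w)$, $y_n=z^{x_n}/(1+z^{x_n})$, $q_n=y_n(1-y_n)$ and $b=\sum_nu_{1n}x_n$. Let $\mathcal M$ be the set of $z\in(\CC^*)^D$ with $z^{x_n}\ne-1$ for all $n$. The likelihood equations involve $\U$ only through $(b,m)$. So $d$ and $G$ are the degree and monodromy group of
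\[ \Phi:\mathcal M\times\CC^N\to\CC^D\times\CC^N,\qquad \Phi(z,m)=\Big(\sum_nm_ny_nx_n,\ m\Big). \]
This map is singular exactly where the Hessian $\Hs=\sum_nm_nq_nx_nx_n^\intercal$ is singular. Note that $q_n\neq0$ on $\mathcal M$.

\begin{lemma}\label{lem:degree}
If $N\ge D+2$, or if $\X$ is a circuit with $|a|\ge5$, then $d\ge5$.
\end{lemma}

\begin{proof}
The walls $\phi\cdot x_n\in\frac12+\ZZ$ cut $\RR^D$ into bounded convex chambers. Label a chamber by the vector $k\in\ZZ^N$ whose entry $k_n$ is the integer nearest to $\phi\cdot x_n$. On each chamber the function $\sum_n\log|\cos(\pi\phi\cdot x_n)|$ attains a maximum, where $\sum_n\tan(\pi\phi\cdot x_n)x_n=0$. At the point $z=\exp(2\pi\sqrt{-1}\,\phi)$ we have
\[ y_n=\tfrac12+\tfrac{\sqrt{-1}}2\tan(\pi\phi\cdot x_n),\qquad q_n>0 . \]
So, with $m=(1,\dots,1)$, each chamber gives a regular preimage of $(\frac12\sum x_n,m)$. Two chambers can give the same $z$ only if their labels differ by an element of the row space of $\X$. Regular preimages persist under perturbation, so $d$ is at least the number of labels modulo the row space.

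The labels span $\RR^N$. Indeed, crossing the wall $\phi\cdot x_n=\frac12$ at a general point changes the label by the unit vector $e_n$, plus a term $\pm e_l$ for each other column $x_l$ that shares this wall. Such an $x_l$ is an odd multiple of $x_n$, and it is longer than $x_n$ because $\X$ is reduced. Induction from the longest column down puts every $e_n$ in the span. The set of labels also contains $0$ and is symmetric about $0$. Hence $d\ge2(N-D)+1$.

For a circuit, the class of $k$ modulo the row space is determined by $a\cdot k$. Given an integer $j$ with $|j|<|a|/2$, choose $k\in\ZZ^N$ with $a\cdot k=j$ and $f\in(-\frac12,\frac12)^N$ with $a\cdot f=-j$. Then $k+f$ lies in the row space, so $k$ is a label. If $|a|\ge5$ there are at least five such $j$.
\end{proof}

\begin{theorem}[Galois group, $C=2$]\label{thm:binary}
If $\X$ is connected and $N\ge2$, then $G=S_d$.
\end{theorem}

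\begin{proof}
We show that $G$ is doubly transitive and contains a transposition.

\emph{Step 1: double transitivity.} Consider triples $(z,z',m)$ with $z\ne z'$ and $\Phi(z,m)=\Phi(z',m)$. The set $S=\{n:y_n\ne y_n'\}$ is nonempty, because the columns generate $\ZZ^D$. For given $S$, the pairs $(z,z')$ form a set of dimension at most $2D-\rk S^c$. The equations $\sum_{n\in S}m_n(y_n-y_n')x_n=0$ impose $\rk S$ linear conditions on $m$. By \eqref{eq:conn}, the triples with $S$ proper have dimension less than $D+N$, so they miss the general fiber. The other triples form a vector bundle over an open subset of $\mathcal M^2$, which is irreducible. Therefore $G$ is transitive on ordered pairs of distinct preimages.

\emph{Step 2: solutions escape only over hyperplanes.} Take the closure of the graph of $\Phi$ in $\mathbb P^D\times\CC^{D+N}$, where $z\in\mathbb P^D$. The added points project onto an algebraic set $E\subset\CC^{D+N}$. Over the complement of $E$ the map $\Phi$ is proper, and its fibers, being compact and affine, are finite.

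A point $(b,m)\in E$ is the limit at $t=0$ of $(b(t),m(t))=\Phi(z(t),m(t))$ along a meromorphic arc on which $z(t)$ leaves $\mathcal M$. Along the arc,
\[ \sum_nm_n(t)\,d\log(1+z^{x_n})=b(t)\cdot d\log z . \]
Taking residues at $t=0$ gives $\sum_nm_n\ord(1+z^{x_n})=b\cdot\ord z$. The orders are integers, and they are not all zero. So $E$ lies in a countable union of hyperplanes through the origin. Since $E$ is algebraic, finitely many suffice.

\emph{Step 3: the critical set is irreducible.} Let $\Sigma$ be the hypersurface $\det\Hs=0$. It is nonempty, as it contains all points with $m=0$. Consider triples $(z,[v],m)$ with $[v]\in\mathbb P^{D-1}$ and $\Hs v=0$, and let $S=\{n:v\cdot x_n\ne0\}$. The triples with a given proper $S$ have dimension at most
\[ D+(D-\rk S^c-1)+(N-\rk S)\le D+N-2 . \]
The remaining triples form the irreducible family
\begin{equation}\label{eq:param}
m_n=\frac{k_n}{q_n\,(v\cdot x_n)},\qquad k\in\ker\X .
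\end{equation}
Hence $\Sigma$ is irreducible. At its general point no nonzero kernel vector of $\Hs$ is orthogonal to a column, so the kernel is a line. Because $\X$ is connected and $N\ge2$, a general $k\in\ker\X$ has no zero entry.

\emph{Step 4: $\Phi(\Sigma)$ is not contained in $E$.} Otherwise some nonzero linear form $\gamma\cdot b+\sum c_nm_n$ vanishes on $\Phi(\Sigma)$. Fix general $v$ and $k$ in \eqref{eq:param}. Then, for all $z$,
\[ \sum_n\frac{k_n}{v\cdot x_n}\Big[(\gamma\cdot x_n)(1+z^{x_n})+c_n(2+z^{x_n}+z^{-x_n})\Big]=0 . \]
The monomials $1$ and $z^{\pm x_n}$ are distinct because $\X$ is reduced. So all $c_n$ and all $\gamma\cdot x_n$ vanish, a contradiction.

\emph{Step 5: the general critical point is a fold.} The derivative of $\det\Hs$ in the kernel direction $v$ is a nonzero multiple of
\[ \sum_nm_nq_n(1-2y_n)(v\cdot x_n)^3=-\sum_nk_n(v\cdot x_n)^2\tanh(w\cdot x_n/2). \]
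The functions $\tanh(w\cdot x_n/2)$ are linearly independent. To see this, restrict a linear relation to a line $\CC w_0$, with $w_0$ real and the numbers $|w_0\cdot x_n|$ distinct and nonzero, and consider the pole nearest to $0$. So the derivative is nonzero at a general point of $\Sigma$. There $\Phi$ is a fold, that is, it has the form $(s_1,s_2,\dots)\mapsto(s_1^2,s_2,\dots)$ in local coordinates. In particular the closure $\mathcal B$ of $\Phi(\Sigma)$ is an irreducible hypersurface.

\emph{Step 6: a transposition.} Take a general point of $\mathcal B$. It is smooth, it lies outside $E$, and every critical point above it is general in $\Sigma$. At each such critical point the image of $d\Phi$ is the tangent hyperplane of $\mathcal B$. Its equation is
\[ v\cdot db-\sum_ny_n\,(v\cdot x_n)\,dm_n=0 . \]
This hyperplane determines $[v]$, then every $y_n$, and then $z$. So the fiber consists of one fold point together with regular points. Since $\Phi$ is proper there, a small loop around $\mathcal B$ acts as a transposition.
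\end{proof}

\begin{corollary}\label{cor:binary}
If $(\X,2)$ is solvable, then every component of $\X$ is admissible.
\end{corollary}

\begin{proof}
Each component is solvable by Lemma~\ref{lem:delete}. If it has at least two columns, then $d\le4$ by Theorem~\ref{thm:binary} and Lemma~\ref{lem:group}. By Lemma~\ref{lem:degree} it is a circuit with $|a|\le4$. The value $|a|=2$ does not occur in a reduced design.
\end{proof}

\section{Galois group when $C>2$}\label{sec:multi}

We now show that each admissible circuit loses its formula when one class is added.

\begin{theorem}[Galois group, $C>2$]\label{thm:multi}
Let $\X$ be a rational circuit. Suppose that $C=3$ and $|a|\in\{3,4\}$, or that $C=4$ and $a=(1,1)$. Then $G=S_d$ and $d\ge5$.
\end{theorem}

\begin{proof}
Put $e=\sum a_n$. Up to order and overall sign, the possibilities are
\[
\begin{array}{c|l}
e&a\\\hline
0&(2,-1,-1),\ (1,1,-1,-1)\\
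1&(2,-1),\ (1,1,-1)\\
2&(1,1),\ (3,-1),\ (2,1,-1),\ (1,1,1,-1)\\
3&(2,1),\ (1,1,1)\\
4&(3,1),\ (2,1,1),\ (1,1,1,1).
\end{array}
\]
In every case the negative entries equal $-1$, and at most one entry exceeds $1$.

Put $p_{in}=-u_{in}/a_n$. After dropping a common constant factor, we have $R_i(\lambda)=\prod_n(\lambda-p_{in})^{a_n}$. Since $\ZZ^D\cong\ZZ^N/\ZZ a$, the points of $I$ over a general $\U$ correspond bijectively to the complex solutions of \eqref{eq:circuit} with all $\lambda_i\ne p_{in}$. Fix a general $p$, and consider
\[ \Gamma^\circ=\{\lambda\in\CC^C: R_1(\lambda_1)=\dots=R_C(\lambda_C)=:\mu\in\CC^*\},\qquad s=\lambda_1+\dots+\lambda_C . \]
Replacing every $p_{1n}$ by $p_{1n}-s_0$ identifies the solutions of \eqref{eq:circuit} with the fiber $s=s_0$ of this curve. So $s$ has degree $d$, and its monodromy group is a subgroup of $G$. We show that this subgroup is transitive and generated by transpositions, which makes it $S_d$.

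\emph{Step 1: the curve is irreducible.} The function $(\lambda,p_i)\mapsto R_i(\lambda)$ is a submersion wherever $\lambda$ differs from all $p_{in}$. By Sard's theorem, a given $\mu\in\CC^*$ is therefore not the value of $R_i$ at a finite critical point, for general $p_i$. If $e=0$, then $R_i(\infty)=1$, and $\infty$ is not critical because $\sum_na_np_{in}\neq0$. Consequently the sets $B_i$ of critical values of $R_i$ in $\CC^*$ are pairwise disjoint and do not contain $1$.

In the fundamental group of $\CC^*\setminus\bigcup_jB_j$, let $N_i$ be the normal subgroup generated by small loops around the points of $B_i$. It acts trivially on the fiber of $R_j$ for $j\ne i$. Its orbits on the fiber of $R_i$ define an intermediate connected covering that is unbranched over $\CC^*$. If there are $k$ orbits, this covering is the $k$th power map, so $R_i$ is a $k$th power. As the $a_n$ have greatest common divisor one, $k=1$. Hence the fundamental group is transitive on the product of the fibers, and $\Gamma^\circ$ is irreducible. Let $\Gamma$ be its smooth compactification.

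\emph{Step 2: at each point of $\Gamma\setminus\Gamma^\circ$, either $s$ has a pole or $ds\ne0$.} First suppose that $\mu=0$. Each $\lambda_i$ equals a zero $p_{i,n(i)}$ of $R_i$. Let $k$ be the largest of their orders, so that each order is $1$ or $k$. Then $t=\mu^{1/k}$ is a local coordinate, and
\[ \frac{ds}{dt}(0)=\sum_{i:\,a_{n(i)}=k}c_i,\qquad c_i^{-k}=\prod_{n\ne n(i)}(p_{i,n(i)}-p_{in})^{a_n}. \]
The $c_i$ are nonconstant algebraic functions of disjoint sets of variables, so their sum is nonzero for general $p$. If $\mu=\infty$ and all $\lambda_i$ are finite, the same argument applies to $1/R_i$, with $k=1$.

Now suppose that $J=\{i:\lambda_i=\infty\}$ is nonempty. If $e=0$, then $t=\mu-1$ is a local coordinate, and $\lambda_i=-t^{-1}\sum_na_np_{in}+O(1)$ for $i\in J$. So $s$ has a pole. If $e\ge1$, then $t=\mu^{-1/e}$ is a local coordinate. For $i\in J$ there is an $e$th root of unity $\zeta_i$ such that
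\[
\lambda_i=\frac{\zeta_i}{t}+\frac1e\sum_na_np_{in}+\frac{\beta_i}{\zeta_i}\,t+O(t^2),\qquad
\beta_i=\frac1{2e}\sum_na_np_{in}^2-\frac1{2e^2}\Big(\sum_na_np_{in}\Big)^2 .
\]
For $i\notin J$, the function $\lambda_i$ is constant up to $O(t^e)$. If $\sum_J\zeta_i\ne0$, then $s$ has a pole. Otherwise $e\ge2$, and $ds/dt=\sum_J\beta_i/\zeta_i$ at $t=0$. This is nonzero for general $p$, since $\beta_i$ contains the term $-a_1a_2p_{i1}p_{i2}/e^2$.

\emph{Step 3: $s$ has at least five poles.} Every choice of local branches of the $R_i^{-1}$ occurs on $\Gamma$. Two tuples $(\zeta_i)$ can describe the same point only if they differ by a common factor. If $a$ has a negative entry, then $R_i$ also takes the value $R_i(\infty)$ at a finite point. Each of the seven nonempty sets $J\subseteq\{1,2,3\}$ then gives a pole, where we take all $\zeta_i=1$ if $e\ge1$. If $a$ is positive and $C=3$, the triples with at least two equal entries give $1+3(e-1)\ge7$ poles. If $a=(1,1)$ and $C=4$, there are five sign vectors with nonzero sum, up to overall sign. Hence $s$ is nonconstant and $d\ge5$.

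\emph{Step 4: the critical points of $s$ on $\Gamma^\circ$ are simple and have distinct values.} By Step~1, at most one $R_i'(\lambda_i)$ vanishes at any point. If one does, then $\lambda_i$ is a local coordinate and $ds=d\lambda_i\ne0$ there. So at a critical point of $s$ none vanishes, and $\mu$ is a local coordinate. Regard $s$ locally as a function of $(\mu,p)$. Implicit differentiation gives
\begin{equation}\label{eq:mobius}
\frac{\partial s}{\partial p_{in}}=\frac{a_n}{\lambda_i-p_{in}}\,\frac{R_i(\lambda_i)}{R_i'(\lambda_i)},\qquad
\frac{\partial s/\partial p_{i1}}{\partial s/\partial p_{i2}}=\frac{a_1(\lambda_i-p_{i2})}{a_2(\lambda_i-p_{i1})}.
\end{equation}
The last expression is a M\"obius transformation of $\lambda_i$.

Because $p$ is general, the critical points move holomorphically with $p$, and any equality between critical values persists nearby. The gradient of a critical value is $\partial s/\partial p$, which determines every $\lambda_i$ by \eqref{eq:mobius}. So distinct critical points have distinct values. Next, differentiate the identity $s_\mu(\mu(p),p)=0$ that defines a critical point. If $s_{\mu\mu}=0$ there, we get $s_{\mu p}=0$. The ratio in \eqref{eq:mobius} then has zero derivative in $\mu$, which is impossible because $d\lambda_i/d\mu\ne0$.

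By Steps 2 and 4, a loop around any finite branch value of $s$ acts as a transposition. These loops generate the monodromy group, which is transitive by Step~1.
\end{proof}

\begin{corollary}\label{cor:multi}
If $C\ge3$ and $(\X,C)$ is solvable, then every component of $\X$ is admissible.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:delete}, each circuit of $\X$ is solvable with any number of classes from $2$ to $C$. A circuit with $|a|\ge5$ contains no opposite columns, so Corollary~\ref{cor:binary} excludes it. Theorem~\ref{thm:multi} and Lemma~\ref{lem:group} exclude $|a|\in\{3,4\}$. Thus every circuit is a pair $x,-x$, and by the same theorem there is no circuit if $C\ge4$. Deleting one column from each such pair leaves an independent set, so the components are these pairs and single columns.
\end{proof}

\section{Nonexistence for irrational designs}\label{sec:irr}

When $N>D$, almost every design is irrational. For such designs we can fix the multiplicities arbitrarily and allow more formulas.

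\begin{theorem}[Nonexistence of closed form, $\X$ irrational]\label{thm:irr}
Let $\X$ be irrational, $C\ge2$ and $m$ any positive vector. Then no generalized tower on a neighborhood of a positive target matrix contains all entries of $\Y$.
\end{theorem}

\begin{proof}
Suppose that a generalized tower $K_0\subset\dots\subset K_r$ on $\Omega$ contains them. Some component of $\X$ is irrational. We replace $\X$ by that component and keep the other targets as extra variables. So $\X$ is connected.

Let $\V$ be the space of real $(C-1)\times N$ matrices whose rows lie in the row space of $\X$. Let $\V_\QQ$ be the real span of the rational matrices in $\V$. Since $\X$ is irrational, $\V_\QQ\ne\V$. We use the same letters after extending scalars, and $\perp$ refers to the bilinear Frobenius product $\langle\cdot,\cdot\rangle$.

For an arbitrary matrix $\ell$ of log-odds, the loss is
\begin{equation}\label{eq:loss}
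\sum_nm_n\log\Big(1+\sum_{i<C}e^{\ell_{in}}\Big)-\sum_n\sum_{i<C}u_{in}\ell_{in}.
\end{equation}
Its Hessian $\Hs(\ell)$ does not depend on the targets, is rational in the $e^{\ell_{in}}$, and is positive definite for real $\ell$. Let $\hat\ell(\T)\in\V$ be the fitted log-odds, and let $o_{in}=e^{\hat\ell_{in}}\in K_r$. Equation \eqref{eq:score} says that the gradient of \eqref{eq:loss} at $\hat\ell$ is orthogonal to $\V$. Differentiating it shows that $\T\mapsto\hat\ell$ is a submersion into $\V$.

\emph{Step 1: residues.} Let $K\supseteq\CC$ be a field of meromorphic functions on $\Omega$ that is closed under differentiation. Let $\theta$ be transcendental and of type (b) or (c) over $K$, and suppose that all $o_{in}$ are algebraic over $K(\theta)$. Then $F=K(\theta,o)$ is a function field of one variable over $K$, and it is closed under differentiation.

Let $\delta$ be the derivation of $F$ that vanishes on $K$ and has $\delta\theta=1$ in case (b), or $\delta\theta=\theta$ in case (c). Put $\eta=d\theta$ or $\eta=d\theta/\theta$ accordingly, so that $df=(\delta f)\eta$ for differentials over $K$. Define the matrix $\xi=(\delta o_{in}/o_{in})$. For each place $Q$ of $F\bar K$ over the algebraic closure $\bar K$, define the integer matrix $\nu_Q=(\ord_Qo_{in})$. Let $k_Q$ be the residue of $\eta$ at $Q$. It is an integer, and it is zero in case (b). We claim that
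\begin{enumerate}
\item[(i)] $\xi$ lies in the $F$-span of the matrices $\nu_Q$;
\item[(ii)] there is a constant matrix $c_0$ with $\nu_Q-k_Qc_0\in\V$ for all $Q$.
\end{enumerate}
If an integer matrix $g$ is orthogonal to every $\nu_Q$, the monomial $o^g$ has no zeros or poles. It is then algebraic over $K$, so $\langle g,\xi\rangle=\delta o^g/o^g=0$. This proves (i).

For each partial derivative $\partial$, the commutator $[\partial,\delta]$ is a derivation that vanishes on $K$ and on $\theta$, hence on $F$. Let $g\perp\V$ be any constant matrix. Then $\sum g_{in}\partial o_{in}/o_{in}=0$. Applying $\delta$ gives $\partial\langle g,\xi\rangle=0$, so $\langle g,\xi\rangle$ is constant. Thus $\xi-c_0\in\V$ for some constant $c_0$, and $\sum g_{in}\,do_{in}/o_{in}=\langle g,c_0\rangle\eta$. Taking residues proves (ii).

\emph{Step 2: the last transcendental step.} Suppose first that all $o_{in}$ are algebraic over $K_0$. Apply Step~1 with $\theta$ a coordinate and $K$ the field of rational functions of the other coordinates. By (ii), every $\nu_Q$ lies in $\V$, hence in $\V_\QQ$. By (i), $\partial\hat\ell/\partial\theta=\xi\in\V_\QQ$. This holds for every coordinate, which is impossible for a submersion into $\V$.

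So the least $j$ for which all $o_{in}$ are algebraic over $K_j$ is positive. Apply Step~1 with $K=K_{j-1}$ and $\theta=\theta_j$. Some $o_{in}$ is transcendental over $K$, so $\xi\ne0$. The counts lie in $K$, so applying $\delta$ to \eqref{eq:score} gives
\begin{equation}\label{eq:perp}
\Hs(\hat\ell)\,\xi\perp\V .
\end{equation}
As $\Hs(\hat\ell)$ is nondegenerate on $\V$, we have $\xi\notin\V$. By (i), some matrix $c=\nu_{Q_0}$ is not in $\V$, and $k_{Q_0}\ne0$ by (ii). For every $Q$, the integer matrix $k_{Q_0}\nu_Q-k_Qc$ lies in $\V$, hence in $\V_\QQ$. By (i) again, a nonzero multiple of $\xi$ lies in $c+\V_\QQ$.

For real $\ell$, let $\Pi(\ell)$ be the unique element of $\V$ with
\[ \Hs(\ell)\big(c+\Pi(\ell)\big)\perp\V . \]
It is a rational function of the $e^{\ell_{in}}$, with a denominator that is positive for real $\ell$. By \eqref{eq:perp}, $\Pi(\ell)\in\V_\QQ$ on an open subset of $\V$.

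Every integer matrix $g\perp\V$ has $o^g=1$, and hence $\langle g,c\rangle=0$. So two monomials in the $e^{\ell_{in}}$ that agree on $\V$ also agree on $\V+\RR c$. Distinct exponentials are linearly independent. Therefore a polynomial in the $e^{\ell_{in}}$ that vanishes on an open subset of $\V$ vanishes on $\V+\RR c$. We conclude that
\begin{equation}\label{eq:Pi}
\Pi(\ell)\in\V_\QQ\qquad\text{for all }\ell\in\V+\RR c .
\end{equation}

\emph{Step 3: interpolation.} Let $B$ be a set of columns of $\X$ that forms a basis. Let $c_B$ be the element of $\V$ that agrees with $c$ in the columns of $B$. We show that $c_B\in\V_\QQ$.

Choose auxiliary counts as follows. For $n\in B$, divide $m_n$ equally among the classes. For $n\notin B$, put all of $m_n$ on a class $i$ that maximizes $(c-c_B)_{in}$, where row $C$ is read as zero. For $s\ge0$, minimize \eqref{eq:loss} with these counts over the matrices $\ell=\rho+s(c-c_B)$, $\rho\in\V$.

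The terms with $n\in B$ do not depend on $s$, and their sum tends to infinity with $\rho$. The other terms are nonnegative. At $\rho=0$ the total is at most $\sum_nm_n\log C$. So the minimizer $\rho(s)$ exists and is bounded in $s$. It is unique and smooth, and differentiating its optimality condition gives
\[ \rho'(s)-c_B=\Pi\big(\rho(s)+s(c-c_B)\big). \]
By \eqref{eq:Pi}, $(\rho(s)-\rho(0))/s-c_B\in\V_\QQ$. Letting $s\to\infty$ gives $c_B\in\V_\QQ$.

Finally, some row of $c$ is outside the row space of $\X$. By Lemma~\ref{lem:interp} (appendix), the corresponding rows of the matrices $c_B$ span the row space. Each of them is a real combination of rational vectors of the row space. So $\X$ is rational, a contradiction.
\end{proof}

\section{Classification of designs}

We can now collect the results.

\begin{theorem}[Classification]\label{thm:main}
Let $\X$ be a reduced real design for $C\ge2$ classes.
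\begin{enumerate}
\item If every component is admissible, the MLE has a closed form for every positive $m$.
\item Otherwise there is a nonzero polynomial $\Delta$ such that the MLE has no closed form for any positive $m$ with $\Delta(m)\ne0$. If $\X$ is irrational, one may take $\Delta=1$.
\end{enumerate}
In particular, a closed form exists for all positive integer multiplicities if and only if every component is admissible.
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:exist}. For rational designs, the second follows from Corollaries~\ref{cor:binary} and~\ref{cor:multi} and Lemma~\ref{lem:group}. For irrational designs it follows from Theorem~\ref{thm:irr}. A nonzero polynomial cannot vanish at all positive integer points.
\end{proof}

\begin{corollary}
Suppose that $C\ge4$, or that $C=3$ and $\X$ has a row of ones. Then a closed form exists for all multiplicities if and only if the columns of $\X$ are linearly independent. If $C=2$ and $\X$ has a row of ones, the only further components allowed are three equally spaced points on a line and the four vertices of a parallelogram.
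\end{corollary}

\begin{proof}
A row of ones forces $\sum a_n=0$ in every circuit. Among the admissible circuits, only $(2,-1,-1)$ and $(1,1,-1,-1)$ have this property.
\end{proof}

The obstruction also applies to individual datasets with hard labels.

\begin{corollary}
Let $\X$ be rational, with a component that is not admissible. Among the count matrices with entries in $\{1,\dots,M\}$, the proportion for which all fitted probabilities are expressible by radicals over $\QQ$ tends to zero as $M\to\infty$.
\end{corollary}

\begin{proof}
The variety $I$ is defined over $\QQ$, so $P$ has coefficients in $\QQ(\U)$. Its Galois group over that field contains the transitive nonsolvable group $G_0$. By the density form of Hilbert's irreducibility theorem \cite{cohen}, specializing $\U$ preserves the Galois group for a proportion of integer points that tends to one. At these points $\psi$ is a root of an irreducible polynomial over $\QQ$ with nonsolvable group.
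\end{proof}

\appendix
\section*{Appendix: some technical lemmas}

The first two lemmas are classical; see \cite{khovanskii} and \cite{FJ}.

\begin{lemma}\label{lem:liouville}
If $f$ is algebraic over $K_0$ and lies in a tower, then the Galois group of its minimal polynomial over $K_0$ is solvable.
\end{lemma}

\begin{proof}
Suppose that a generator $\theta_j$ is algebraic of degree $k$ over $K_{j-1}$. In case (b), $k\theta_j$ differs from the trace of $\theta_j$ by a constant. In case (c), $\theta_j^k$ is a constant multiple of the norm of $\theta_j$. So every step of the tower is either cyclic or purely transcendental.

Let $H_j$ be the Galois group over $K_j$ of the given polynomial. Then $H_j$ is normal in $H_{j-1}$ with cyclic quotient, and $H_r$ fixes $f$. So the $r$th derived subgroup of $H_0$ fixes $f$. Being normal, it fixes all conjugates of $f$, and it is trivial.
\end{proof}

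\begin{lemma}\label{lem:bertini}
Let $P\in\CC(m,\T)[y]$ be irreducible over $\kappa(\T)$, with Galois group $G_0$. There is a nonzero $\Delta\in\CC[m]$ such that, whenever $\Delta(m)\ne0$, the specialization of $P$ at $m$ is defined and is irreducible over $\CC(\T)$ with group $G_0$.
\end{lemma}

\begin{proof}
Take a primitive element of the splitting field, and let $\widetilde P\in\kappa[\T,y]$ be its irreducible equation. Write its conjugates, and the roots of $P$, as polynomials in it. These expressions, and the identities that describe the action of $G_0$, are defined over a finitely generated $\CC[m]$-algebra $A\subset\kappa$.

The Bertini--Noether theorem \cite[Proposition~9.4.3]{FJ} says that an absolutely irreducible polynomial over $A$ stays irreducible under every homomorphism $A\to\CC$ that does not annihilate a certain nonzero element. Apply it to $\widetilde P$, and choose that element so that all leading coefficients, denominators and discriminants involved also stay nonzero. The specialized $\widetilde P$ then defines a Galois extension with group $G_0$, acting as before on the roots of $P$. Since $A$ is finitely generated over $\CC[m]$, evaluation at any $m$ outside a hypersurface extends to such a homomorphism.
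\end{proof}

\begin{lemma}\label{lem:limit}
Let $\X,\X'$ be rational designs with $C,C'$ classes, and let the count matrix $\U'$ of the second be a submatrix of the count matrix $\U$ of the first. Replace each other entry of $\U$ by $\varepsilon\tau$ or $\tau/\varepsilon$, with a new variable $\tau$ for each entry. Suppose that, for all positive $\U'$ and $\tau$, the fitted counts in the positions of $\U'$ tend to those of $(\X',C')$ as $\varepsilon\downarrow0$. If $(\X,C)$ is solvable, then so is $(\X',C')$.
\end{lemma}

\begin{proof}
Let $m'$ and $\T'$ be the multiplicities and targets of $\U'$. Let $\kappa'\subset\kappa''$ be the algebraic closures of $\CC(m')$ and $\CC(m',\tau)$, and let $S$ be the closure of $\kappa''(\T')$ under radicals. Write $\mathcal P(k)$ for the field of Puiseux series in $\varepsilon$ over a field $k$. Then $\mathcal P(S)$ is closed under radicals, while $\mathcal P(\kappa'')$ and $\mathcal P(\bar S)$ are algebraically closed.

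The substitution embeds $\CC(\U)$ in $\mathcal P(S)$. Extend it to an embedding of the algebraic closure of $\CC(\U)$ in $\mathcal P(\bar S)$. Each $m_n$ is sent into $\mathcal P(\kappa'')$, hence so is $\kappa$. Therefore every element expressible by radicals over $\kappa(\T)$ is sent into $\mathcal P(S)$. Let $f$ be a fitted count in a position of $\U'$. Then $f$ is such an element, and so are its conjugates over $\CC(\U)$, because $\kappa(\T)$ is normal over $\CC(\U)$.

Make the substitution in the minimal polynomial of $f$, clear denominators, and divide by the largest possible power of $\varepsilon$. Setting $\varepsilon=0$ gives a nonzero polynomial that has the limit $f'$ of $f$ as a root. Its roots are the constant terms of the Puiseux roots of nonnegative order, so they lie in $S$. Hence the minimal polynomial of $f'$ over $\CC(\U')$ has solvable Galois group over $\kappa''(\T')$. Since $\kappa'$ is algebraically closed, its group over $\kappa'(\T')$ is the same.
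\end{proof}

\begin{lemma}\label{lem:interp}
Let $\X$ be connected, and let $c\in\RR^N$ lie outside its row space. For each basis $B$ of columns, let $c_B$ be the vector of the row space that agrees with $c$ on $B$. Then the vectors $c_B$ span the row space.
\end{lemma}

\begin{proof}
Write $c_B=\X^\intercal\beta_B$, and suppose that some $\gamma\ne0$ is orthogonal to every $\beta_B$. In $\RR^{D+1}$ consider the vectors $\tilde x_n=(x_n,c_n)$, $g=(\gamma,0)$ and $h=(0,1)$. For each basis $B$, the $\tilde x_n$ with $n\in B$ span the hyperplane $\{(x,\beta_B\cdot x)\}$. This hyperplane contains $g$ and does not contain $h$.

These $N+2$ vectors form a connected configuration. Indeed, $x_1,\dots,x_N,\gamma$ is connected, because $\X$ is connected and $\gamma$ is a nonzero vector in its span. Projecting along $h$ then shows that a direct sum decomposition could only separate $h$ from all the other vectors. That is impossible, because the $\tilde x_n$ span $\RR^{D+1}$.

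Any two vectors of a connected configuration lie in a common circuit \cite[Chapter~4]{oxley}. Take a circuit $\{g,h\}\cup\{\tilde x_n:n\in Z\}$. Removing $g$ leaves an independent set, so the $x_n$ with $n\in Z$ are independent and extend to a basis $B$. The hyperplane of $B$ contains $g$ and the $\tilde x_n$ with $n\in Z$. By the circuit relation it contains $h$, a contradiction.
\end{proof}

\end{document}
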